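# SEGNO Revisited: Bounding Learned Accelerations with One Second Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order Neural ODEs such as SEGNO learn accelerations while being supervised only on positions. The main theorem of Liu et al. (2024) supports this practice by bounding the acceleration error by $O(\Delta t+\mathcal L/\Delta t)$, where $\Delta t$ is the timestep and $\mathcal L$ is the position loss. Its published proof has two drawbacks: (1) it relies twice on the theory of inverse modified differential equations; (2) it discards a term of order $1/\Delta t$. We give a half-page proof that uses only a telescoping sum and Grönwall's inequality. The idea is that the second difference of three positions is exactly an average of accelerations, both for the true motion and for the Euler solver. The constants are explicit, and Lipschitz continuity suffices in place of analyticity. Furthermore, centering the difference improves the first term to $O(\Delta t^2)$, and an example shows which dependencies of the constants cannot be removed.

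## 1 Introduction

Neural Ordinary Differential Equations (Neural ODEs) (Chen et al., 2018) are widely used to learn physical dynamics from sampled trajectories. In SEGNO (Liu et al., 2024), an equivariant graph network $f_\theta$ models the acceleration $f$ of an N-body system. The model takes $\tau$ Euler steps across an interval of length $T$, and only its final position is compared with data. Theorem 4.3 of that paper states that this supervision controls $f_\theta-f$ along the whole interval.

The published argument passes through velocities. It first invokes the error theory of Zhu et al. (2022) to bound the velocity error by the position loss. It then invokes that theory again to bound the acceleration error by the velocity error. This route has two difficulties. First, the imported theorem requires constructing, estimating and truncating a generally divergent series. Second, the estimate joining the two applications leaves a multiple of $m_1/\Delta t$, where $m_1$ bounds the velocities. Appendix A.4 of that paper absorbs this term into $O(\Delta t+\mathcal L/\Delta t)$, which is not justified when $\mathcal L$ is small.

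In this work, we avoid estimating the velocity error. We run the true system and the solver for time $2T$, and take the second difference of the positions at times $0$, $T$ and $2T$. The initial velocities cancel. What remains is $T^2$ times an average of $f$ in one case and of $f_\theta$ in the other. The loss makes the two averages close, and Lipschitz continuity turns them into point values.

Appendix A.1 contains the complete proof. The other results of this paper are supplements and are not used in it.

## 2 Background

We write $|\cdot|$ for the maximum norm on $\mathbb R^n$ or $\mathbb C^n$ and take balls in this norm. A Euclidean ball of radius $r$ contains such a ball of radius $r/\sqrt n$, so the choice only affects constants. The dimension $n$ is arbitrary. Static node features are fixed and omitted.

**True dynamics.** As in Eqs. 4–5 of Liu et al. (2024), the true flow $\phi_s$ has a velocity field $g$ and an acceleration field $f$:

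$$
\frac{d}{ds}\phi_s(x)=g(\phi_s(x)),\qquad \frac{d^2}{ds^2}\phi_s(x)=f(\phi_s(x)). \tag{1}
$$

The observed trajectory is $q(t)=\phi_{t-t_0}(q(t_0))$, and $t_1=t_0+T$.

**Euler integrator.** Let $\Delta t=T/\tau$ for an integer $\tau\ge1$. As in Eqs. 9–10 of the same paper, the solver step $\Phi$ and the learned fields $g_\theta,f_\theta$ satisfy

$$
g_\theta(\Phi(x))=g_\theta(x)+\Delta t\,f_\theta(x),\qquad \Phi(x)=x+\Delta t\,g_\theta(\Phi(x)). \tag{2}
$$

In particular, $\Phi(x)=x+\Delta t\,g_\theta(x)+\Delta t^2f_\theta(x)$.

**Position loss.** Let $V=\{q(t):t_0\le t\le t_0+2T\}$, and let $\mathcal B(V,\rho)$ be the union of the balls of radius $\rho$ centered on $V$. Given $r_1,r_2>0$, the loss is

$$
\mathcal L=\frac1T\sup_{x\in\mathcal B(V,r_1)}|\Phi^\tau(x)-\phi_T(x)|. \tag{3}
$$

**The SEGNO theorem.** Theorem 4.3 of Liu et al. (2024) makes the following assumption.

> **(H)** The fields $g,g_\theta$ are analytic and bounded by $m_1$ on $\mathcal B(V,r_1)$. The fields $f,f_\theta$ are analytic and bounded by $m_2$ on $\mathcal B(V,r_2)$.

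It asserts that there are constants $T_0$ and $C$ such that, for $0<T<T_0$ and all $t\in[t_0,t_1]$,

$$
|f_\theta(q(t))-f(q(t))|\le C\Big(\Delta t+\frac{\mathcal L}{\Delta t}\Big). \tag{4}
$$

The constants come from Lemma A.1 of that paper, where they depend on the radii, the bounds and $\tau$. The balls are complex in that lemma, as in Zhu et al. (2022), but are called real in the main text. We cover both readings.

## 3 Error Analysis

Throughout, let $m=m_1+m_2$ and $r=\min\{r_1,r_2\}$. Let $B$ be the closed real ball of radius $r/2$ centered at $q(t_0)$.

### 3.1 Bound of Acceleration

**Theorem 3.1.** *Suppose that on $B$ we have $|g|,|g_\theta|\le m_1$ and $|f|,|f_\theta|\le m_2$, and that $f,f_\theta,g$ are $K$-Lipschitz there. Let*

$$
T_0=\min\Big\{1,\ \frac r{6m},\ \frac1K\Big\}.
$$

*If $0<T<T_0$, then for all $t\in[t_0,t_1]$,*

$$
|f_\theta(q(t))-f(q(t))|\ \le\ 6KmT+\frac{6\mathcal L}{T}\ =\ 6Km\tau\,\Delta t+\frac6\tau\cdot\frac{\mathcal L}{\Delta t}. \tag{5}
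$$

The proof is in Appendix A.1. Theorem 3.1 gives the SEGNO theorem with $C=6\max\{Km\tau,1\}$, because (H) supplies $K$ under either reading.

- **Real balls.** An analytic field has a bounded derivative on the compact convex set $B$, so it is Lipschitz there.

- **Complex balls.** Take $\eta\in\{f,f_\theta,g\}$, $x\in B$ and a real vector $u$ with $|u|=1$. The function $z\mapsto\eta(x+zu)$ is holomorphic and bounded by $m$ on $|z|<r/2$. Cauchy's estimates give

$$
|D\eta(x)u|\le \frac{2m}{r},\qquad |D^2\eta(x)(u,u)|\le\frac{8m}{r^2}. \tag{6}
$$

On complex balls we may therefore take $K=2m/r$. Then $T_0$ depends only on $m$ and $r$, and $C$ only on $m$, $r$ and $\tau$.

### 3.2 Dependence of the Constants

In Theorem 3.1, the iteration number $\tau$ enters $C$ but not $T_0$. Centering the same second difference at time $t$ gives a sharper bound, which also lets us move this dependence from $C$ to $T_0$.

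**Proposition 3.2.** *Assume (H) on complex balls, and let $M=2m^2/r+8m^3/r^2$. If $0<T<\min\{1,r/(6m)\}$, then for all $t\in[t_0,t_1]$,*

$$
|f_\theta(q(t))-f(q(t))|\le MT^2+\frac{7\mathcal L}{T}.
$$

*If also $T\le1/(M\tau)$, then (4) holds with the absolute constant $C=7$.*

The proof is in Appendix A.2. For fixed $\tau$, this bound is $O(\Delta t^2+\mathcal L/\Delta t)$. The next result shows that the remaining dependencies are necessary.

**Proposition 3.3.** *Let $n\ge2$ and $m_1=m_2=r_1=r_2=1$.*

1. *No constants $C,T_0$ independent of $\tau$ make (4) hold for all systems satisfying (H) on complex balls.*
2. *For fixed $\tau\ge3$, no constants $C,T_0$ make (4) hold for all systems satisfying (H) on real balls.*

The proof is in Appendix A.3. Thus $\tau$ must enter at least one of the two constants. On real balls, some further quantity such as $K$ must enter as well.

### 3.3 Bound of Trajectory

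Liu et al. (2024, Corollary 4.4) use their theorem to bound the local and global truncation errors. These bounds also have a direct proof.

**Proposition 3.4.** *Under the assumptions of Theorem 3.1, for $0<T<T_0$, $t\in[t_0,t_1]$ and $0\le k\le\tau$,*

$$
|q(t+\Delta t)-q(t)-\Delta t\,\dot q(t)-\Delta t^2f_\theta(q(t))|\le\tfrac32m_2\Delta t^2,
$$

$$
|\Phi^k(q(t))-q(t+k\Delta t)|\le T\mathcal L+\tfrac14m_2T^2.
$$

The proof is in Appendix A.4. For fixed $\tau$ and bounded loss, these are the orders $O(\Delta t^2)$ and $O(\Delta t)$ stated in that corollary.

## 4 Related Work

The model and the bound (4) are due to Liu et al. (2024), and we know of no proof of (4) other than their argument. Their tool is the theorem of Zhu et al. (2022), which compares a trained first-order Neural ODE with a truncated inverse modified equation. Related analyses of learned Hamiltonians appear in Offen & Ober-Blöbaum (2022) and Hu et al. (2026). These works identify the modified system that training approaches, which is more information than (4) requires. Keller & Du (2021) study the recovery of vector fields by linear multistep methods. Farenga & Manzoni (2026) treat the opposite direction, bounding trajectory errors by vector-field errors.

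The ingredients of our proof are classical. Eliminating the velocity from the semi-implicit Euler method gives the Störmer two-step recurrence (Hairer et al., 2003), and identity (8) below is a summed form of it. Second differences of positions serve as acceleration labels in GNS (Sanchez-Gonzalez et al., 2020), a practice that Liu et al. contrast with SEGNO. Our contribution is to use that average as a proof device, applying it to the true and the numerical trajectory at the observation spacing $T$.

Zhu et al. (2022, Section 3.5) point out that bounded analyticity controls derivatives through Cauchy's estimates. They also give an example of an oscillation hidden by the sampling period, which Proposition 3.3 adapts to the solver (2). This phenomenon is known as system aliasing (Zeng et al., 2022).

## 5 Conclusion

We have proved the acceleration bound of SEGNO by comparing two second differences. The proof needs no modified equation and no estimate of the velocity error, and it applies to Lipschitz networks. Like the original statement, it treats velocity as a function of position and measures the loss by a supremum. A natural next step is a version for empirical losses over independently sampled positions and velocities.

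## References

- R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
- N. Farenga and A. Manzoni. Learning to evolve by matching velocities. arXiv:2611.00448, 2026.
- E. Hairer, C. Lubich, and G. Wanner. Geometric numerical integration illustrated by the Störmer–Verlet method. *Acta Numerica*, 12:399–450, 2003.
- J. Hu, D. Martín de Diego, J.-P. Ortega, and M. Vaquero. Learning Hamiltonians from trajectory data with kernel methods. arXiv:2610.17835, 2026.
- R. Keller and Q. Du. Discovery of dynamics using linear multistep methods. *SIAM Journal on Numerical Analysis*, 59, 2021. arXiv:1912.12728.
- Y. Liu, J. Cheng, H. Zhao, T. Xu, P. Zhao, F. Tsung, J. Li, and Y. Rong. SEGNO: Generalizing equivariant graph neural networks with physical inductive biases. *ICLR*, 2024. arXiv:2308.13212.
- C. Offen and S. Ober-Blöbaum. Symplectic integration of learned Hamiltonian systems. *Chaos*, 32:013122, 2022.
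- A. Sanchez-Gonzalez, J. Godwin, T. Pfaff, R. Ying, J. Leskovec, and P. Battaglia. Learning to simulate complex physics with graph networks. *ICML*, 2020.
- Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves, and Y. Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021, 2022.
- A. Zhu, P. Jin, B. Zhu, and Y. Tang. On numerical integration in neural ordinary differential equations. *ICML*, 2022. arXiv:2206.07335.

## A Proofs

We abbreviate $h=\Delta t$. We use Grönwall's inequality in the following form: if two solutions of $\dot y=g(y)$ stay for time $T$ in a set on which $g$ is $K$-Lipschitz, their distance grows by a factor of at most $e^{KT}$.

### A.1 Proof of Theorem 3.1

Let $p=q(t_0)$. Set $y(s)=\phi_s(p)$ for $0\le s\le2T$ and $x_k=\Phi^k(p)$ for $0\le k\le2\tau$. Inside $B$, the flow has speed at most $m$, and a solver step has length at most $hm_1+h^2m_2\le mh$. Since $3mT<r/2$, the points $y(s)$ and $x_k$ exist, lie in $B$, and are within $2mT$ of $p$. The same holds for $\phi_s(x_\tau)$ with $0\le s\le T$.

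**Step 1: second differences are averages.** Integrating (1) twice gives

$$
\frac{y(2T)-2y(T)+y(0)}{T^2}=\frac1{T^2}\int_0^T\!\!\int_0^T f(y(s+u))\,du\,ds=:A. \tag{7}
$$

Put $v_k=g_\theta(x_k)$. By (2), $x_k-x_{k-1}=hv_k$ and $v_{k+1}-v_k=hf_\theta(x_k)$. Telescoping twice gives

$$
\frac{x_{2\tau}-2x_\tau+x_0}{T^2}=\frac h{T^2}\sum_{j=1}^{\tau}(v_{j+\tau}-v_j)=\frac1{\tau^2}\sum_{j=1}^{\tau}\sum_{i=0}^{\tau-1}f_\theta(x_{i+j})=:A_\theta. \tag{8}
$$

**Step 2: the averages are close.** Applying (3) at $x_0$ gives $|x_\tau-y(T)|\le T\mathcal L$. Applying (3) at $x_\tau$, together with Grönwall's inequality and $KT<1$, gives

$$
|x_{2\tau}-y(2T)|\le|\Phi^\tau(x_\tau)-\phi_T(x_\tau)|+|\phi_T(x_\tau)-\phi_T(y(T))|\le(1+e^{KT})\,T\mathcal L\le4T\mathcal L.
$$

Since $x_0=y(0)$, subtracting (7) from (8) yields

$$
|A_\theta-A|\le\frac{4T\mathcal L+2T\mathcal L}{T^2}=\frac{6\mathcal L}T. \tag{9}
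$$

**Step 3: from averages to point values.** For $t\in[t_0,t_1]$ we have $|q(t)-p|\le mT$, so every $y(s)$ and every $x_k$ is within $3mT$ of $q(t)$. Hence

$$
|A-f(q(t))|\le3KmT,\qquad |A_\theta-f_\theta(q(t))|\le3KmT.
$$

Adding these to (9) proves (5). ∎

### A.2 Proof of Proposition 3.2

Take $K=2m/r$, so that $KT<1/3$. Start the construction of Appendix A.1 from $p=q(t-T)$, obtained by flowing backward from $q(t_0)$ for time at most $T$. All the points involved lie within $3mT<r/2$ of $q(t_0)$. Steps 1 and 2 therefore apply unchanged, and now $y(T)=q(t)$.

Suppose $a,b,c\in B$ satisfy $|a-c|,|b-c|\le mT$ and $|a+b-2c|\le mT^2$. For $\eta\in\{f,f_\theta\}$, Taylor's formula at $c$ and (6) give

$$
\Big|\frac{\eta(a)+\eta(b)}2-\eta(c)\Big|\le\frac12\cdot\frac{2m}r\cdot mT^2+\frac12\cdot\frac{8m}{r^2}\cdot m^2T^2=\frac{MT^2}2. \tag{10}
$$

The triples $(x_{\tau+k},x_{\tau-k},x_\tau)$ with $0\le k\le\tau$ meet these conditions. Indeed, each step has length at most $mh$, and telescoping as in (8) writes $x_{\tau+k}-2x_\tau+x_{\tau-k}$ as a sum of $k^2$ terms of size at most $mh^2$. Integrating as in (7) shows the same for the triples $(y(T+s),y(T-s),y(T))$ with $0\le s\le T$.

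Both averages are symmetric about their midpoints. To see this, substitute $(s,u)\mapsto(T-s,T-u)$ in (7) and $(i,j)\mapsto(\tau-1-i,\tau+1-j)$ in (8). Pairing reflected terms and using (10), we obtain

$$
|A-f(q(t))|\le\frac{MT^2}2,\qquad |A_\theta-f_\theta(x_\tau)|\le\frac{MT^2}2.
$$

Moreover, $|f_\theta(x_\tau)-f_\theta(q(t))|\le KT\mathcal L\le\mathcal L/T$. Adding these three bounds to (9) proves the first claim. If $T\le1/(M\tau)$, then $MT^2\le h$. Since $T\ge h$, the second claim follows. ∎

### A.3 Proof of Proposition 3.3

Let $e_1,e_2$ be the first two coordinate vectors. Take $g=e_1$, $f=0$ and $q(t_0)=0$. For $0<T\le1$, $\tau\ge3$ and $0<\varepsilon\le1$, put

$$
\omega=\frac{2\pi}T,\qquad w(a)=\frac{\varepsilon}{\omega^2}\cos\big(\omega(a+h/2)\big).
$$

Writing $a$ for the first coordinate of $x$, define the entire fields

$$
g_\theta(x)=e_1+\frac{w(a)-w(a-h)}h\,e_2,\qquad f_\theta(x)=\frac{w(a+h)-2w(a)+w(a-h)}{h^2}\,e_2.
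$$

They satisfy (2) with $\Phi(x)=x+he_1+(w(a+h)-w(a))e_2$. The initial velocity is exact, because $w(0)=w(-h)$. Since $w$ has period $T$, we have $\Phi^\tau(x)=x+Te_1=\phi_T(x)$, so $\mathcal L=0$. On the other hand,

$$
|f_\theta(0)-f(0)|=\varepsilon c_\tau,\qquad c_\tau=\cos\frac\pi\tau\,\Big(\frac{\sin(\pi/\tau)}{\pi/\tau}\Big)^2>0,
$$

and $c_\tau\to1$ as $\tau\to\infty$.

The two difference quotients above are averages of $w'$ and $w''$ along segments parallel to the real axis. As $\omega\ge1$, each has modulus at most $\varepsilon e^{\omega|\operatorname{Im}a|}$.

1. Choose $\varepsilon=e^{-\omega}$, so that (H) holds on complex balls. Given $C$ and $T_0$, fix $T<\min\{1,T_0\}$ and let $\tau\to\infty$. At $t=t_0$, the left side of (4) tends to $e^{-\omega}>0$, while the right side $CT/\tau$ tends to zero.
2. Choose $\varepsilon=1$, so that (H) holds on real balls. Fix $\tau\ge3$ and let $T\to0$. At $t=t_0$, the left side of (4) equals $c_\tau>0$, while the right side tends to zero. ∎

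### A.4 Proof of Proposition 3.4

As in Appendix A.1, all points below lie in $B$. Taylor's formula gives $|q(t+h)-q(t)-h\dot q(t)|\le m_2h^2/2$. Together with $|f_\theta|\le m_2$, this proves the first bound.

For the second, let $d_k$ be a fixed coordinate of $\pm\big(\Phi^k(q(t))-q(t+kh)\big)$. Then $d_0=0$, and $d_\tau\le T\mathcal L$ by (3). By (1) and (2), both trajectories have second differences of size at most $m_2h^2$ at spacing $h$. Hence

$$
d_{k+1}-2d_k+d_{k-1}\ge-2m_2h^2\qquad(0<k<\tau).
$$

The sequence $d_k-m_2h^2k(\tau-k)$ is therefore convex and attains its maximum at $k=0$ or $k=\tau$. It follows that

$$
d_k\le T\mathcal L+m_2h^2k(\tau-k)\le T\mathcal L+\tfrac14m_2T^2.
$$

This holds for every coordinate and both signs, which proves the second bound. ∎
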